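\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\rank}{\mathsf{rank}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hC}{\widehat{C}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\hU}{\widehat{U}}

\title{An Elementary Proof of the t-CUR Sampling Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

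\begin{document}
\maketitle

\begin{abstract}
The t-CUR decomposition rebuilds a third-order tensor from some of its horizontal and lateral slices. In their work on coseparable Nonnegative Tensor Factorization (NTF), Chen, Huang and Wei gave a sampling theorem stating that randomly drawn slices yield an exact decomposition with high probability. Their proof relies on a concentration estimate in the spectral norm. Exactness, however, depends only on rank. In this work, we prove the theorem by showing directly that each draw shrinks the expected missing rank by a fixed factor. The only probabilistic inequality needed is Markov's. The proof removes one hypothesis and gives explicit constants, whose dependence on the number of frontal slices is shown to be necessary.
\end{abstract}

\section{Introduction}

A low-rank model is easier to interpret when its factors are pieces of the data. For a matrix $A$, the CUR decomposition $A=CU^\dag R$ uses some columns $C$, some rows $R$, and their intersection $U$; see \cite{HHpersp} for its history. The coseparable factorization of Pan and Ng \cite{PanNg} is a nonnegative relative. With the t-product of Kilmer and Martin \cite{KM}, both have been carried over to third-order tensors, as the t-CUR decomposition \cite{CWX,TM} and the coseparable NTF of Chen, Huang and Wei \cite{CHW}.

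The randomized index selection in \cite{CHW} rests on the \emph{t-CUR sampling theorem} \cite[Section 4.2]{CHW}, which is the subject of this paper. It extends a matrix theorem of Hamm and Huang \cite[Theorem 5.1]{HHstab}, who built on the sampling estimates of Rudelson and Vershynin \cite{RV}. The proof in \cite{CHW} quotes a spectral-norm estimate for the sampled Gram tensor, of the kind studied by Tarzanagh and Michailidis \cite{TM}. It then passes from norms to ranks by a perturbation argument, and quotes a characterization of exact CUR decompositions. Su et al.\ \cite{SYCH} later treated uniform slice sampling under a different hypothesis, incoherence.

The shortest earlier route that we know to a spanning estimate of this kind is the matrix Chernoff inequality \cite{Tropp12}, used for that purpose in \cite{Tropp18}. Its proof needs the matrix Laplace transform and Lieb's concavity theorem. Like the proof in \cite{CHW}, it controls the size of the smallest singular value of the sample, although one only needs that value to be nonzero.

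We instead follow one integer, the rank that the sample still lacks, as one follows the number of missing coupons in the coupon collector's problem. The ingredients have well-known precedents. Bounding the chance that a new observation raises the rank is common in adaptive matrix completion; see, e.g., \cite{RP}. The averaging over rows that produces the rate $\sigma_{\min}^2(A)/\|A\|_\fro^2$ is the one in Strohmer and Vershynin's analysis of the randomized Kaczmarz method \cite{SV}. Turning a proportional expected decrease into a bound on a hitting time is known as multiplicative drift \cite{DG,DJW}.

Our contributions are the following.
\begin{enumerate}
\item We prove the t-CUR sampling theorem from basic linear algebra and Markov's inequality (Theorem~\ref{thm:main}). The single estimate \eqref{eq:key} replaces both the concentration estimate and the perturbation argument.
\item We give values for the constants left unspecified in \cite{CHW}, and drop one restriction on the parameter $\varepsilon$. For tensors with $p$ frontal slices, the constants in the exponents are $(\log 2)/p$. The theorem is false with constants independent of $p$, and the order $1/p$ is optimal.
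\end{enumerate}

Section~\ref{sec:pre} recalls the t-product. Section~\ref{sec:exact} contains the deterministic step, which also gives a short proof of the relationship between coseparable NTF and t-CUR decomposition found in \cite{CHW}. Section~\ref{sec:sampling} proves the sampling theorem and discusses its constants, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We keep the notation of \cite{CHW}. A tensor $\cA\in\mathbb{R}^{m\times n\times p}$ has horizontal slices $\cA_{i::}$, lateral slices $\cA_{:j:}$ and frontal slices $\cA_{::k}$, and $\{1:m\}=\{1,\dots,m\}$. Sampled index lists $\bI$, $\bJ$ may contain repetitions, and $|\bI|$, $|\bJ|$ count the draws. Throughout,
\[
\cC=\cA_{:\bJ:},\qquad \cR=\cA_{\bI::},\qquad \cU=\cA_{\bI\bJ:}.
\]
For a matrix $M$, we write $M^*$ for the conjugate transpose, $M^\dag$ for the Moore--Penrose inverse, and $\sigma_1(M)$, $\sigma_{\min}(M)$ for the largest and the smallest nonzero singular values. Logarithms are natural, and $a_+=\max\{a,0\}$.

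\subsection{Tensor t-product}
The Fourier transform along the third dimension attaches to $\cA$ the block diagonal matrix
\[
\hA=\mathsf{diag}(\hA_1,\dots,\hA_p),\qquad
\hA_k=\sum_{\ell=1}^p \mathrm{e}^{-2\pi\iota(k-1)(\ell-1)/p}\,\cA_{::\ell},\qquad \iota=\sqrt{-1}.
\]
This matrix determines $\cA$, and Parseval's identity reads
\begin{equation}\label{eq:parseval}
\|\hA\|_\fro^2=p\,\|\cA\|_\fro^2,\qquad\text{where }\ \|\cA\|_\fro^2=\sum_{i,j,k}\cA_{ijk}^2 .
\end{equation}

\begin{definition}[\cite{CHW,KM}, Fourier form of the tensor operations]
The t-product $\cA*\cB$, the transpose $\cA^\top$, the Moore--Penrose inverse $\cA^\dag$ and the identity tensor $\mathcal{I}$ are the tensors whose block diagonal matrices are $\hA\widehat{B}$, $\hA^*$, $\hA^\dag$ and the identity matrix. The spectral norm and the multirank are
\[
\|\cA\|_2=\sigma_1(\hA),\qquad \rank_m(\cA)=\big(\rank(\hA_1),\dots,\rank(\hA_p)\big).
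\]
\end{definition}

The transform acts on each tube $\cA_{ij:}$ separately. Hence $\hR$ consists of rows of $\hA$, $\hC$ consists of columns of $\hA$, and $\hU$ is their intersection.

\section{Exact t-CUR decomposition and coseparable NTF}\label{sec:exact}

The following criterion is known \cite{CWX,HHpersp}. We include a direct proof.

\begin{proposition}[Exactness]\label{prop:exact}
If $\rank(\hR)=\rank(\hC)=\rank(\hA)$, then
\begin{equation}\label{eq:exact}
\rank_m(\cU)=\rank_m(\cA),\qquad \cA=\cC*\cU^\dag*\cR .
\end{equation}
\end{proposition}

\begin{proof}
The rank assumption gives matrices $X,Y$ with $\hA=X\hR$ and $\hA=\hC Y$. Restrict the first equation to the selected columns and the second to the selected rows. This gives $\hC=X\hU$ and $\hR=\hU Y$, so
\[
\hC\hU^\dag\hR=X\hU\hU^\dag\hU Y=X\hU Y=\hA .
\]
This is the second claim. Its $k$-th diagonal block gives $\rank(\hA_k)\leqslant\rank(\hU_k)$, and the reverse inequality holds because $\hU_k$ is a submatrix of $\hA_k$.
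\end{proof}

The same cancellation explains the link with coseparability. The rest of this section is not needed for the sampling theorem.

\begin{definition}[\cite{CHW}, Coseparability]
Let $\bI,\bJ$ be index sets of sizes $r_1,r_2$. A nonnegative tensor $\cA$ is co-$(r_1,r_2)$-separable with core $\cU=\cA_{\bI\bJ:}$ if $\cA=\cP_1*\cU*\cP_2$ for nonnegative tensors $\cP_1,\cP_2$ such that $(\cP_1)_{\bI::}$ and $(\cP_2)_{:\bJ:}$ are identity tensors.
\end{definition}

\begin{theorem}[\cite{CHW}, Coseparable NTF and t-CUR decomposition]
Let $\cA$ be nonnegative.
\begin{enumerate}
\item[(i)] If $\cA$ is co-$(r_1,r_2)$-separable with core $\cU$, then $\cA=\cC*\cU^\dag*\cR$.
\item[(ii)] The converse holds if $\cA_{\bI^\complement\bJ:}*\cU^\dag$ and $\cU^\dag*\cA_{\bI\bJ^\complement:}$ are nonnegative, where $\complement$ denotes the complement.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Restricting $\cA=\cP_1*\cU*\cP_2$ to $\bJ$ and to $\bI$ gives $\cC=\cP_1*\cU$ and $\cR=\cU*\cP_2$. Now use $\cU*\cU^\dag*\cU=\cU$.

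(ii) Let $\cP_1$ be the identity on the horizontal slices $\bI$ and $\cA_{\bI^\complement\bJ:}*\cU^\dag$ on the others. Let $\cP_2$ be the identity on the lateral slices $\bJ$ and $\cU^\dag*\cA_{\bI\bJ^\complement:}$ on the others. Then $\cA=\cP_1*\cR$ holds trivially on $\bI$, and on $\bI^\complement$ by the t-CUR identity. Likewise $\cA=\cC*\cP_2$, whose restriction to $\bI$ is $\cR=\cU*\cP_2$. Thus $\cA=\cP_1*\cU*\cP_2$.
\end{proof}

\section{Random index selection}\label{sec:sampling}

\subsection{t-CUR sampling}

\begin{definition}[\cite{CHW}, Tensor stable rank]
For $\cA\neq0$, set $\mathsf{st.rank}(\cA)=\|\cA\|_\fro^2/\|\cA\|_2^2$.
\end{definition}

Fix a nonzero $\cA\in\mathbb{R}^{m\times n\times p}$. All entries of $\bI$ and $\bJ$ are drawn independently, with replacement, from distributions $\mathbf{p}$ on $\{1:m\}$ and $\mathbf{q}$ on $\{1:n\}$ such that, for some $\alpha,\beta>0$,
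\begin{equation}\label{eq:dist}
\mathbf{p}_i\geqslant\alpha^2\frac{\|\cA_{i::}\|_\fro^2}{\|\cA\|_\fro^2},\qquad
\mathbf{q}_j\geqslant\beta^2\frac{\|\cA_{:j:}\|_\fro^2}{\|\cA\|_\fro^2}.
\end{equation}
In \cite{CHW} each slice has its own constant $\alpha_i$ or $\beta_j$, and $\alpha,\beta$ are their minima, so \eqref{eq:dist} holds there. Put
\[
\rho=\rank(\hA),\qquad \theta=\frac{\alpha^2\sigma_{\min}^2(\hA)}{\|\hA\|_\fro^2}.
\]
Summing \eqref{eq:dist} over $i$ gives $\alpha\leqslant1$. Since $\rho\,\sigma_{\min}^2(\hA)\leqslant\|\hA\|_\fro^2$, we have $0<\theta\leqslant1/\rho$.

\begin{proposition}[Decay of the missing rank]\label{prop:decay}
If $|\bI|=t$, then
\[
\mathbb{P}\big(\rank(\hR)<\rho\big)\leqslant\rho\,(1-\theta)^t .
\]
\end{proposition}

\begin{proof}
Let $B_i$ consist of the $p$ rows of $\hA$ that come from the slice $\cA_{i::}$. Applying \eqref{eq:parseval} to this slice and to $\cA$ gives $\mathbf{p}_i\geqslant\alpha^2\|B_i\|_\fro^2/\|\hA\|_\fro^2$. After $t$ draws, the directions that the sample has missed form the space
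\[
N_t=\ker\hR\cap(\ker\hA)^\perp .
\]
Since $\ker\hA\subseteq\ker\hR$, its dimension is $d_t=\rho-\rank(\hR)$. Initially $d_0=\rho$.

Condition on the first $t$ draws, and let $Q$ be the orthogonal projector onto $N_t$. If the next index is $i$, then $N_{t+1}=N_t\cap\ker B_i$, so the dimension drops by at least one whenever $B_iQ\neq0$. The probability of this event is
\begin{equation}\label{eq:key}
\sum_{i:\,B_iQ\neq0}\mathbf{p}_i
\;\geqslant\;\alpha^2\sum_{i=1}^m\frac{\|B_iQ\|_\fro^2}{\|\hA\|_\fro^2}
\;=\;\alpha^2\frac{\|\hA Q\|_\fro^2}{\|\hA\|_\fro^2}
\;\geqslant\;\theta\,d_t .
\end{equation}
The first inequality uses $\|B_i\|_\fro\geqslant\|B_iQ\|_\fro$. The last uses $\|\hA v\|_2\geqslant\sigma_{\min}(\hA)$ for each of the $d_t$ vectors $v$ in an orthonormal basis of $N_t\subseteq(\ker\hA)^\perp$.

Therefore $\mathbb{E}\,d_{t+1}\leqslant(1-\theta)\,\mathbb{E}\,d_t$, and $\mathbb{P}(d_t\geqslant1)\leqslant\mathbb{E}\,d_t\leqslant\rho(1-\theta)^t$.
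\end{proof}

It remains to express this bound in the parameters of \cite{CHW}.

\begin{theorem}[t-CUR sampling]\label{thm:main}
Let $\cA\in\mathbb{R}^{m\times n\times p}$ be nonzero with $\mathsf{st.rank}(\cA)=s$, and let $\bI,\bJ$ be drawn independently with replacement from distributions satisfying \eqref{eq:dist}. Suppose that $\delta\in(0,1)$, $0<\varepsilon<\sigma_{\min}(\hA)/\sigma_1(\hA)$, and
\[
|\bI|,\,|\bJ|\geqslant C\frac{s}{\varepsilon^4\delta}\log\Big(\frac{s}{\varepsilon^4\delta}\Big).
\]
Then $\rank_m(\cU)=\rank_m(\cA)$ and $\cA=\cC*\cU^\dag*\cR$ with probability at least
\begin{equation}\label{eq:prob}
\Big(1-2\exp\Big(-\frac{C_1\alpha^2}{\delta}\Big)\Big)_+
\Big(1-2\exp\Big(-\frac{C_2\beta^2}{\delta}\Big)\Big)_+ ,
\end{equation}
where $C=1$ and $C_1=C_2=(\log2)/p$.
\end{theorem}

\begin{proof}
Write $x=s/(\varepsilon^4\delta)$ and $u=\alpha^2/(p\delta)$. We claim that
\[
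\mathbb{P}\big(\rank(\hR)<\rho\big)\leqslant2^{1-u}=2\exp(-C_1\alpha^2/\delta).
\]
This is trivial for $u\leqslant1$, so let $u>1$. Since $\|\hA\|_\fro^2=ps\,\sigma_1^2(\hA)$ and $\varepsilon^4<\varepsilon^2<\sigma_{\min}^2(\hA)/\sigma_1^2(\hA)$,
\[
\theta x=u\,\frac{\sigma_{\min}^2(\hA)}{\varepsilon^4\sigma_1^2(\hA)}\geqslant u,
\qquad\text{and so}\qquad x\geqslant u/\theta\geqslant u\rho>1 .
\]
Hence $\theta|\bI|\geqslant\theta x\log x\geqslant u\log(u\rho)$. Proposition~\ref{prop:decay} and $u\log u\geqslant u-1$ give the claim:
\[
\mathbb{P}\big(\rank(\hR)<\rho\big)\leqslant\rho\,\mathrm{e}^{-\theta|\bI|}
\leqslant\rho\,(u\rho)^{-u}\leqslant u^{-u}\leqslant\mathrm{e}^{1-u}\leqslant2^{1-u}.
\]

The claim for $\cA^\top$ and $\mathbf{q}$ reads $\mathbb{P}(\rank(\hC)<\rho)\leqslant2\exp(-C_2\beta^2/\delta)$. As $\bI$ and $\bJ$ are independent, both ranks equal $\rho$ with probability at least \eqref{eq:prob}. Proposition~\ref{prop:exact} finishes the proof.
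\end{proof}

\begin{remark}
The statement in \cite{CHW} also assumes
\begin{equation}\label{eq:extra}
\varepsilon<\sqrt{2\min\{\alpha,\beta\}}\big/\sqrt[4]{\delta},
\end{equation}
which we did not use. The admissible distributions are the same, so the uniform, slice-size and leverage score sampling considered there are all covered. For $p=1$ we recover \cite[Theorem 5.1]{HHstab}; complex entries require no change in the proof.
\end{remark}

\begin{remark}
The matrix Chernoff inequality, applied to $B_i^*B_i/\mathbf{p}_i$ on $(\ker\hA)^\perp$, gives the bound $\rho\,\mathrm{e}^{-\theta t}$ in Proposition~\ref{prop:decay}. So that bound is essentially known, and the elementary argument loses nothing against it. For uniformly sampled rows of the $n\times n$ identity matrix, our estimate $\mathbb{E}\,d_t\leqslant n(1-1/n)^t$ is an equality.
\end{remark}

\subsection{The constants}

The statement in \cite{CHW} does not say what $C,C_1,C_2$ may depend on, and it prints \eqref{eq:prob} without positive parts. The examples below show that both the dependence on $p$ and the positive parts are necessary. Each example also satisfies \eqref{eq:extra}.

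\begin{example}[The constants cannot all be absolute]
Let $p=2n-1$, and let $\cA\in\mathbb{R}^{n\times n\times p}$ have diagonal frontal slices with
\[
\cA_{11k}=\frac1p,\qquad \cA_{jjk}=\frac2p\cos\frac{2\pi(j-1)(k-1)}{p},\quad j\in\{2:n\}.
\]
Then $\hA_k=e_je_j^\top$, where $j\in\{1:n\}$ is determined by $k-1\equiv\pm(j-1)\pmod p$, and every $j$ occurs. Thus $s=\sigma_1(\hA)=\sigma_{\min}(\hA)=1$, and \eqref{eq:exact} requires $\bI$ to contain all $n$ indices.

Take $\alpha=\beta=1$ and $\varepsilon^4=1/2$. Given positive constants $C,C_1,C_2$ independent of $p$, fix $\delta$ so small that \eqref{eq:prob} exceeds $1/2$. The sample size $\lceil(2C/\delta)\log(2/\delta)\rceil$ is then admissible for every $n$. Once $n$ exceeds it, the probability of \eqref{eq:exact} is zero.
\end{example}

\begin{example}[The order $1/p$ is optimal]
Let $p\geqslant5$ and $\cA_{::k}=I_2/p$ for every $k$. Then $\hA_1=I_2$, the other blocks vanish, and $s=2/p$. Take $\alpha=\beta=1$, $\varepsilon^4=1/2$ and $\delta=4/p$. Now $s/(\varepsilon^4\delta)=1$, so $|\bI|=|\bJ|=1$ is admissible for any $C$, even one depending on $p$. Such a sample never satisfies \eqref{eq:exact}. Hence \eqref{eq:prob} must vanish, which forces $\min\{C_1,C_2\}\leqslant4(\log2)/p$.
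\end{example}

The factor $p$ can instead be moved into the sample size. Theorem~\ref{thm:main} with $\delta/p$ in place of $\delta$ gives the absolute constants $C=1$ and $C_1=C_2=\log2$, with $s$ replaced by $ps$, the stable rank of the matrix $\hA$.

\begin{example}[Negative factors must be read as zero]
Let $p=1$ and $\cA=\mathsf{diag}(1,\eta)$ with $\eta>0$ small. Take $\mathbf{p}=\mathbf{q}=(1-\eta^6,\eta^6)$, $\alpha=\beta=\eta^2$, $\varepsilon=\eta/2$ and $\delta=1/2$. For any fixed constants, a sample of size $O(\eta^{-4}\log(1/\eta))$ is admissible. As $\eta\to0$, the chance that it contains the second row tends to $0$. Without positive parts, the product \eqref{eq:prob} would tend to $(-1)^2=1$.
\end{example}

\section{Conclusion}\label{sec:conclusion}

The t-CUR sampling theorem comes down to one observation: a sample that lacks $d$ dimensions gains at least one on the next draw with probability at least $\theta d$. Together with the identity $UU^\dag U=U$, this proves the theorem of \cite{CHW} for all Fourier blocks at once, with explicit constants and without matrix concentration. The argument concerns exact recovery only. It does not bound $\|\cU^\dag\|_2$, so spectral estimates remain relevant for noisy data.

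\end{document}
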